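# Keeping almost every constraint is not enough: a $2^{N^{\Omega(1)}}$ lower bound for iterated corner polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory and Johnson proposed solving integer programs by adding successive corner polyhedra instead of single cutting planes. A corner of a problem with $m$ rows and $N$ columns keeps all but $m$ of the $N$ nonnegativity constraints, so the proposal looks most promising when $m/N$ is small. We construct explicit pure integer programs, with $m=O(N^{134/135})$ and encoding length polynomial in $N$, on which it needs $2^{\Omega(N^{1/135})}$ operations. This holds even if every corner polyhedron is supplied exactly and branching on general disjunctions is allowed. More strongly, the bound holds on these programs when a cut may be any inequality valid for the integer hull of any $N-3N^{134/135}$ of the inequalities obtained so far. With $N$ inequalities one step would suffice, so the fraction of the constraints allowed is asymptotically the largest possible.

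## Background, earlier work, and what this paper adds

Corner polyhedra are due to Gomory [1], and their description by subadditive functions was developed by Gomory and Johnson [2]. In [3] these authors showed how rich the resulting supply of cutting planes is. At the end of that paper they asked what the fundamental limits of cutting planes are. They also suggested iterating on whole corner polyhedra, or on approximations to them.

Complexity assumptions do not immediately settle how many iterations this takes, because optimizing over one corner polyhedron is already NP-hard. A direct argument is needed.

Lower bounds of the form $2^{N^{\Omega(1)}}$ are known for Chvátal–Gomory cuts (Pudlák [4]), for split cuts (Dash [5]), and for branching on general disjunctions (Gläser and Pfetsch [6]). Sheshadri [7] recently obtained such bounds for Lovász–Schrijver proofs with squares.

The closest work concerns *semantic* cuts, where any inequality may be added if it holds at the integer solutions of $d$ earlier ones. Filmus, Hrubeš and Lauria [8] proved lower bounds for $d=2$. The results of Jukna [9] and of Hrubeš and Pudlák [10] on monotone circuits allow $d$ to grow like a small power of the number of constraints. We know of no earlier superpolynomial bound in which $d$ is a constant fraction of that number.

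This distinction is important for corner polyhedra, which have $d=N-m$. A bound for small $d$ applies to them only when the corner discards nearly all of the problem. The appeal of a corner, when there are many more columns than rows, is that it discards very little. We prove a lower bound for $d=(1-o(1))N$, which reaches that case.

Several of our tools are borrowed:

- The programs are a variant of the clique–coloring programs of [4], with equations aggregated as in Bradley [11].
- Points that violate just one constraint were used by Haken [12].
- Our use of sunflowers is Razborov's [13].
- Staircases and their structured rectangles come from Garg, Göös, Kamath and Sokolov [14], who call staircases triangles.
- The last step of Section 4 is a version of the full range lemma of [15].
- Treating the smaller and the larger subtree differently is an idea used in [6].

The main new ingredient is the Covering Lemma. Informally, it says that a cheaply derived inequality can do the work of only $1+o(1)$ of the original constraints.

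Section 1 defines the process and states the results. Section 2 constructs the programs. Section 3 develops two tools, and Section 4 proves the Covering Lemma. Section 5 completes the proof, draws a consequence for monotone circuits, and gives an upper bound. Section 6 lists some open problems.

## 1. The corner process and the main theorem

### 1.1. The corner process

Consider a system
$$As=b,\qquad s\ge 0,\qquad s\in\mathbb Z^N,$$
where $A$ is an integer matrix with $m$ independent rows. The equations define an affine space of dimension $n=N-m$. A *subproblem* consists of the equations and a finite list of rational inequalities. At the start the list is $s\ge0$.

A basis is specified by $n$ inequalities of the list that are independent on the affine space. Their slacks are the non-basic variables. The basis need not be feasible. Its *corner polyhedron* is the convex hull of the integer solutions of $As=b$ that satisfy these $n$ inequalities.

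The *corner process* has three operations.

**(C)** Choose a basis of a subproblem. Append any finite number of inequalities valid for its corner polyhedron, for instance a complete description.

**(B)** Choose an integer vector $a$ and an integer $\gamma$. Divide a subproblem into the cases $as\le\gamma$ and $as\ge\gamma+1$.

**(D)** Discard a subproblem whose linear program is infeasible.

The process proves infeasibility when all subproblems have been discarded. A single operation (C) can supply the effect of all the T-space cuts of a tableau, from any number of its rows.

### 1.2. Trees

We will work with a more powerful kind of proof.

**Definition 1.** *A $d$-tree is a finite binary tree with the following properties. The two edges leaving an internal node carry complementary inequalities $as\ge\gamma$ and $as<\gamma$, with arbitrary real coefficients. At each leaf there are at most $d$ inequalities, taken from $s\ge0$ and from the path to that leaf, that no integer solution of $As=b$ satisfies simultaneously.*

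Suppose a cut is valid for the integer hull of $d-1$ available inequalities. We can introduce it by a node at which the violating side is a leaf. So $d$-trees include branch-and-cut with all such cuts.

**Lemma 1.** *Simulation Lemma: If the corner process proves infeasibility in $z$ operations, then there is an $(n+1)$-tree with at most $(n+2)z$ leaves.*

*Proof.* For each operation (D), Helly's theorem gives at most $n+1$ inequalities that are already inconsistent on the affine space. Mark them. For each operation (C), mark the $n$ inequalities of the basis. At most $(n+1)z$ inequalities are marked.

Omit every appended inequality that is unmarked. Introduce each marked one by a node, at the place where it was appended. Its violating side is a leaf, closed by the violation and the $n$ inequalities of its basis. Operations (B) become nodes, since $as\le\gamma$ and $as<\gamma+1$ agree on integer points. Operations (D) become leaves. ∎

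### 1.3. The results

**Theorem 1.** *Main Theorem: Let $r$ be a sufficiently large integer and let $L\ge2$ divide $r$. The system $P(r,L)$ constructed in Section 2 has no nonnegative integer solution. It has $N=(\frac43+o(1))r^{135}$ columns and $m$ independent rows, where*
$$2N/L+2\le m\le 3N/L .$$
*Its data are integers of absolute value at most $(5L)^L$. If $d\le(1-2/r)N$, then every $d$-tree for $P(r,L)$ has more than $2^{r/4}$ leaves.*

The lower bound on $m$ gives $n+2\le(1-2/r)N$. The Simulation Lemma therefore yields the following.

**Corollary 1.** *Corner Corollary: The corner process needs more than $2^{r/4}/N$ operations on $P(r,L)$.*

With $L=r$ we get $m=O(N^{134/135})$ and data of $O(r\log r)$ bits. With $L$ fixed, the data are bounded and $m/N$ is at most $3/L$, which can be made as small as we wish.

*Remark.* There is also an optimization version. Minimize $s_0$ subject to $As+bs_0=b$ in nonnegative integers. The optimum is 1. Suppose a run makes the linear programming bound positive in every remaining subproblem. Putting $s_0=0$ gives a proof of infeasibility for $P(r,L)$, in which each operation (C) uses $n+1$ inequalities. As in Lemma 1, this becomes an $(n+2)$-tree with $O(N)$ leaves per operation. So the overall bound stays at 0 for the first $\Omega(2^{r/4}/N)$ operations.

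## 2. A family of integer programs

Throughout, $r$ is large and the constants in $O(\cdot)$ are absolute.

### 2.1. The construction

Put
$$k=r^9,\qquad h=2k+1,\qquad M=k^4 .$$
Let $V$ be a set of $hM$ *items*, divided into $h$ *parts* of size $M$. A *selection* is a set containing one item from each part. A *partial selection* contains at most one item from each part. A *triple* is a partial selection of size three. The number of triples is
$$\tau=\binom h3M^3=\left(\tfrac43+o(1)\right)r^{135}.$$

A *coloring* gives each item one of $k$ colors. Since $h>2k$, every selection contains a monochromatic triple under every coloring. Our program asks for a selection and a coloring without one.

**Construction.** Take nonnegative integer variables $\xi_u$ for each item $u$, $\eta_{ua}$ for each item $u$ and color $a$, and $\zeta_{uv}$ for each pair of items. Their number is $n_0=O(k^{10})$. Require each of them to be at most 1, and impose
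$$\sum_{u\in\text{part}}\xi_u\ge1,\qquad \sum_a\eta_{ua}\ge1,\qquad \eta_{ua}+\eta_{va}-\zeta_{uv}\le1 \tag{1}$$
for all parts, items, pairs and colors. Give each upper bound and each inequality in (1) its own slack variable. This produces $m_1$ equations, where $n_0\le m_1=O(k^{11})$.

For each triple $c=\{u,v,w\}$, listed in the order of the parts, take a nonnegative integer variable $s_c$ and put
$$E_c=\xi_u+\xi_v+\xi_w+\zeta_{uv}+\zeta_{vw}+s_c-4 .$$
Since $L$ divides $\tau$, we can divide the triples into blocks $c_1,\dots,c_L$. For each block impose the two equations
$$\sum_{i=1}^L E_{c_i}=0,\qquad \sum_{i=1}^L(5L)^{i-1}E_{c_i}=0 . \tag{2}$$
The resulting system is $P(r,L)$.

We have $N=n_0+m_1+\tau$ and $m=m_1+2\tau/L$. The slack columns and the columns $s_c$ show that the rows are independent. The bounds on $N$, on $m$ and on the data in Theorem 1 follow at once. Since $N\le(1+1/r)\tau$, we also have
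$$(1-2/r)N\le(1-1/r)\tau . \tag{3}$$

**Lemma 2.** *Infeasibility Lemma: $P(r,L)$ has no nonnegative integer solution.*

*Proof.* In such a solution every $E_c\ge-4$. The first equation of (2) then gives $|E_c|<5L$. Reading the second equation modulo successive powers of $5L$ shows that every $E_c$ is 0.

By (1) we can select from each part an item with $\xi_u=1$, and give it a color with $\eta_{ua}=1$. Three selected items get the same color. For this triple $c$, both $\zeta$ variables in $E_c$ equal 1. Hence $s_c=-1$, a contradiction. ∎

### 2.2. Staircases

Let $X$ be the set of selections and $Y$ the set of colorings, with uniform probability measures $\mu$ and $\nu$. For $T\subseteq X\times Y$, call $T(x)=\{y:(x,y)\in T\}$ a *section* of $T$. We call $T$ a *staircase* if its sections are totally ordered by inclusion. The complement of a staircase is a staircase. For each triple $c$, so is
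$$R_c=\{(x,y): c\subseteq x\text{ and } c\text{ is monochromatic under }y\}.$$

Consider a finite binary tree in which the two edges leaving each internal node carry complementary staircases. The *excluded sets* at a node are the sets $R_c$, together with the complements of the staircases on the path to that node. We call the tree a *$d$-cover tree* if, at every leaf, at most $d$ of the excluded sets suffice to cover $X\times Y$.

**Theorem 2.** *Staircase Theorem: If $r$ is sufficiently large and $d\le(1-1/r)\tau$, then every $d$-cover tree has more than $2^{r/4}$ leaves.*

*Proof of the Main Theorem from the Staircase Theorem.* Given $(x,y)$, let $\xi_u$, $\eta_{ua}$ and $\zeta_{uv}$ be the indicators of $u\in x$, of $y(u)=a$ and of $y(u)=y(v)$. Determine the slacks from their equations, and each $s_c$ from $E_c=0$. This gives an integer solution $s(x,y)$ of $As=b$. Its only negative coordinates are the $s_c$ with $(x,y)\in R_c$.

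The vector $s(x,y)$ has the form $s'(x)+s''(y)$. So the pairs at which it satisfies a given linear inequality form a staircase. A $d$-tree thus becomes a $d$-cover tree with the same leaves, and (3) finishes the proof. ∎

## 3. Tools for following a tree

### 3.1. Narrow staircases and frames

For a partial selection $K$, let $G(K)$ be the set of colorings under which $K$ contains no monochromatic triple.

**Definition 2.** *A staircase $T$ is narrow on $U\times W$ if every $x\in U$ has a subset $K$ with $|K|\le r$ and $T(x)\cap W\cap G(K)=\emptyset$.*

In other words, whenever such a pair $(x,y)$ lies in $T$, a monochromatic triple can be found among a few items that depend only on $x$. Each $R_c$ is narrow on $X\times Y$. Narrowness is preserved when $U$ and $W$ shrink.

A *frame* $(U,W,F)$ consists of a partial selection $F$, a nonempty set $U$ of selections containing $F$, and a nonempty set $W\subseteq G(F)$. Its *weight* is
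$$\min\left\{\mu(U)(M/2)^{|F|},\ \ \nu(W)(2|V|)^{|F|}\right\}.$$
The frame is *spread* if every set $K$ of items disjoint from $F$ is contained in at most a fraction $(2/M)^{|K|}$ of the members of $U$.

Since $\mu(U)\le M^{-|F|}$, the first term in the weight is at most $2^{-|F|}$. So a frame of weight at least $2^{-r}$ satisfies
$$|F|\le r,\qquad \mu(U)\ge2^{-O(r\log r)},\qquad \nu(W)\ge2^{-O(r\log r)} . \tag{4}$$

### 3.2. Dichotomy lemma

**Lemma 3.** *Dichotomy Lemma: Let $(U,W,F)$ be a frame of weight at least $\omega$, and let $T$ be a staircase. Suppose $0<q\le1$ and $q\omega\ge2^{-r}$. Then one of the following holds.*

*(a) There is a spread frame $(U',W',F')$ of weight at least $q\omega$ with $U'\times W'\subseteq T\cap(U\times W)$.*

*(b) We can delete at most a fraction $q$ of $U$ and at most a fraction $2q$ of $W$ so that $T$ is narrow on what remains.*

*Proof.* Call $x\in U$ *settled* if there is a set $K$ with $F\subseteq K\subseteq x$, $|K|\le r$ and
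$$\nu\big(T(x)\cap W\cap G(K)\big)<q\,\nu(W)\,(2|V|)^{|F|-|K|}. \tag{5}$$
Let $U_0$ be the set of unsettled selections.

*Case 1: $\mu(U_0)\le q\mu(U)$.* Delete $U_0$, and delete from $W$ every set $T(x)\cap W\cap G(K)$ that occurs in an instance of (5). For fixed $K$ these sets are nested, so their union obeys the same bound. There are at most $|V|^j$ sets $K$ with $|K|=|F|+j$. The measure deleted from $W$ is therefore at most $q\nu(W)\sum_{j\ge0}2^{-j}=2q\nu(W)$. This gives (b).

*Case 2: $\mu(U_0)>q\mu(U)$.* Choose a partial selection $F'\supseteq F$ that maximizes
$$\mu\{x\in U_0:x\supseteq F'\}\,(M/2)^{|F'|},$$
and let $U'=\{x\in U_0:x\supseteq F'\}$. The maximum is at least $q\omega\ge2^{-r}$ and at most $2^{-|F'|}$. Hence $|F'|\le r$. Comparing $F'$ with $F'\cup K$ gives the spread condition.

Take $x'\in U'$ with the smallest section, and put $W'=T(x')\cap W\cap G(F')$. Then $U'\times W'\subseteq T$. As $x'$ is unsettled, (5) fails for $K=F'$. Hence $\nu(W')(2|V|)^{|F'|}\ge q\omega$. This gives (a). ∎

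### 3.3. Witness lemma

The sets $K$ in Definition 2 may be very numerous. After removing a few colorings, we can replace them by a family whose size does not depend on $M$.

**Lemma 4.** *Witness Lemma: Let $(U,W,F)$ be a frame with $|F|\le r$, and let $T$ be narrow on $U\times W$. Then there are a set $D\subseteq Y$ with $\nu(D)\le2^{-r^2/2}$ and, for each $x\in U$, a set $K(x)\subseteq x\setminus F$ of size at most $r$, such that:*

*(i) $T(x)\cap W\cap G(F\cup K(x))\subseteq D$ for every $x\in U$;*

*(ii) for each $j$, at most $j!\,r^{2j}$ distinct sets $K(x)$ have size $j$.*

*Proof.* Put $\rho=r^2$ and $\varepsilon_j=(2\rho)^{r-j}2^{-\rho}$. Say that a set $K\subseteq x\setminus F$ of size at most $r$ *fits* $x$ if
$$\nu\big(T(x)\cap W\cap G(F\cup K)\big)\le\varepsilon_{|K|}.$$
By narrowness some set fits $x$. Let $K(x)$ be a smallest one.

Suppose (ii) fails for some $j$, necessarily $j\ge1$. By the sunflower theorem (Appendix, A1) there are distinct sets $K_i=K(x_i)$, $i=1,\dots,\rho$, of size $j$, any two of which have the same intersection $K_0$. Number them so that $x_1$ has the smallest section.

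Consider a coloring in $T(x_1)\cap W\cap G(F\cup K_0)$. It may lie in one of the $\rho$ sets $T(x_i)\cap W\cap G(F\cup K_i)$. If it does not, then every $K_i\setminus K_0$ contains an item whose color is repeated in $F\cup K_i$. For a uniform coloring, given the colors on $F\cup K_0$, these $\rho$ events are independent. Each has probability at most $2r^2/k\le\frac12$. Therefore
$$\nu\big(T(x_1)\cap W\cap G(F\cup K_0)\big)\le\rho\varepsilon_j+2^{-\rho}\le\varepsilon_{j-1}\le\varepsilon_{|K_0|}.$$
So $K_0$ fits $x_1$, contrary to the choice of $K(x_1)$. This proves (ii).

Let $D$ be the union of the sets on the left of (i). Those with the same $K(x)$ are nested. Hence
$$\nu(D)\le\sum_{j=0}^r j!\,\rho^j\varepsilon_j\le2^{-r^2+O(r\log r)}\le2^{-r^2/2}.\qquad ∎$$

## 4. One inequality for each constraint

The $\tau$ narrow staircases $R_c$ cover $X\times Y$. We now show that nearly this many are needed, even to cover a large piece of a spread frame.

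**Lemma 5.** *Covering Lemma: Let $(U,W,F)$ be a spread frame of weight at least $2^{-r}$. Let $U_1\subseteq U$ and $W_1\subseteq W$ contain at least half of $U$ and of $W$. Let $T_1,\dots,T_d$ be staircases that are narrow on $U_1\times W_1$, where $d\le(1-1/r)\tau$. Then they do not cover $U_1\times W_1$.*

The plan is to assign at most one *principal* triple to each $T_i$, and to show that the effect of the $T_i$ on all other triples is small in total. Some triple $c$ is then left over. We finish by finding an uncovered pair whose only monochromatic triple is $c$.

*Proof.*

**(A) Preparing the colorings.** Apply the Witness Lemma to each $T_i$ on $(U_1,W_1,F)$, obtaining $D_i$ and $K_i(x)$. Put $W_2=W_1\setminus\bigcup_iD_i$. The measure removed is at most $\tau2^{-r^2/2}$. So (4) gives $\nu(W_2)\ge2^{-O(r\log r)}$.

Choose a set of items $J\supseteq F$ and a coloring $\varphi$ of $J$ that maximize
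$$\nu\{y\in W_2:y|_J=\varphi\}\,(k/2)^{|J|},$$
and let $W_3=\{y\in W_2:y|_J=\varphi\}$. Trying $J=F$ with its most frequent coloring shows that the maximum is at least $2^{-|F|}\nu(W_2)$. It is also at most $2^{-|J|}$. Hence
$$|J|=O(r\log r),\qquad \nu(W_3)\ge2^{-O(r\log^2r)} . \tag{6}$$
By maximality, for every set $K$ of items outside $J$ and every coloring $\psi$ of $K$,
$$|\{y\in W_3:y|_K=\psi\}|\le(2/k)^{|K|}\,|W_3| . \tag{7}$$

**(B) Regular triples.** Call a triple $c$ *regular* if the following three conditions hold.

1. It is disjoint from $J$.
2. It is contained in at least a fraction $1/(2M^3)$ of the members of $U_1$.
3. It is monochromatic under at least a fraction $1/(2k^2)$ of the members of $W_3$.

We claim that all but $O(r^{-2})\tau$ triples are regular. The first condition fails for at most a fraction $3|J|/|V|$ of them.

For the second condition, regard $X$ as a product with one coordinate for each part. By (4), $\mu(U_1)\ge e^{-r^2}$. Fix three parts, and let $f$ be the fraction of their $M^3$ triples that fail the condition. The marginal of $U_1$ on these parts has total variation distance at least $f/2$ from uniform. By A2 of the Appendix, the average of $f^2/2$ over all choices of three parts is at most $3r^2/h$. So the average of $f$ is at most $(6r^2/h)^{1/2}=O(r^{-2})$.

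For the third condition, regard $Y$ as a product with one coordinate for each item. By (6), $\nu(W_3)\ge e^{-r^2}$. A uniform coloring makes $c$ monochromatic with probability $k^{-2}$. So if $c$ fails the condition, the marginal of $W_3$ on $c$ has distance at least $1/(2k^2)$ from uniform. Each item lies in a fraction $3/|V|$ of the triples. By A2, the fraction of triples that fail is at most $6r^2k^4/|V|=6r^2/h$. This proves the claim.

**(C) Witnesses with more than three items.** For a regular triple $c$ put $U_c=\{x\in U_1:c\subseteq x\}$. Then $|U_c|\ge|U|/(4M^3)$. Call $x\in U_c$ *bad for $c$* if $c$ is a proper subset of some $K_i(x)$.

By the spread condition and part (ii) of the Witness Lemma, the number of pairs $(c,x)$ with $x$ bad for $c$ is at most
$$d\sum_{j=4}^r j!\,r^{2j}\binom j3\Big(\frac2M\Big)^j|U|\ \le\ d\,|U|\sum_{j\ge4}\Big(\frac{2r^4}{M}\Big)^j=O\Big(\frac{r^{16}}{M^4}\Big)\,d\,|U| .$$
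So there are only $O(r^{16}/M)\,d=O(r^{-2})\tau$ regular triples $c$ for which more than half of $U_c$ is bad.

**(D) Witnesses with exactly three items.** For a regular triple $c$, let $W_c$ consist of the colorings in $W_3$ that make $c$ monochromatic in a color not used on $F$. By regularity and (7),
$$|W_c|\ge\Big(\frac1{2k^2}-r\Big(\frac2k\Big)^3\Big)|W_3|\ge\frac{|W_3|}{4k^2}. \tag{8}$$

For each $i$, and each regular triple $c$ that occurs among the $K_i(x)$, put
$$Z_{i,c}=\bigcup_{x\in U_1:\,K_i(x)=c}\big(T_i(x)\cap W_3\big).$$
For fixed $i$ these sets are nested, because $T_i$ is a staircase. If there are any, choose a triple $c_i$ whose set is largest, and call it the *principal triple* of $T_i$. Call $y\in W_c$ *bad for $c$* if $y\in Z_{i,c}$ for some $i$ with $c_i\ne c$.

Suppose $c\ne c_i$ and $y\in W_c\cap Z_{i,c}$. Then $y\in Z_{i,c_i}$ and $y\notin D_i$, so $F\cup c_i$ contains a monochromatic triple. The set $F$ contains none. Hence either $c_i$ is monochromatic, or some item of $c_i$ has a color used on $F$. In the latter case that item is not in $c$, by the definition of $W_c$. In both cases, some item of $c_i\setminus c$ has the same color as another item of $F\cup c_i$.

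Keep the colors on $F$ fixed and color $c\cup c_i$ uniformly. The probability that this coincidence occurs and that $c$ is monochromatic is at most $3(r+2)/k^3$. The set $c\cup c_i$ has at most six items, all outside $J$. So (7) and (8) give
$$|W_c\cap Z_{i,c}|\le2^6\,\frac{3(r+2)}{k^3}\,|W_3|=O(r/k)\,|W_c| .$$

By the Witness Lemma there are at most $6r^6d$ pairs $(i,c)$. So there are only $O(r^7/k)\,d=O(r^{-2})\tau$ regular triples $c$ for which more than half of $W_c$ is bad.

**(E) A triple that is left over.** At most $d\le(1-1/r)\tau$ triples are principal. Steps (B), (C) and (D) set aside $O(r^{-2})\tau$ triples. So there is a regular triple $c$, principal for no $T_i$, such that at most half of $U_c$ and at most half of $W_c$ are bad.

Let $U'$ be the set of members of $U_c$ that are not bad. Then $|U'|\ge|U|/(8M^3)$. By the spread condition, a nonempty set $K$ disjoint from $F\cup c$ lies in at most a fraction
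$$8M^3(2/M)^{|K|+3}\le(128/M)^{|K|} \tag{9}$$
of the members of $U'$.

Among the members of $W_c$ that are not bad, let $a$ be the most frequent color of $c$. Let $W'$ consist of those that give $c$ this color. By (6) and (8),
$$\nu(W')\ge\nu(W_3)/(8k^3)>e^{-r^2}. \tag{10}$$

**(F) A pair with only one monochromatic triple.** Call a part *free* if it does not meet $F\cup c$. There are $p=2(k-1)-|F|$ free parts. The coloring $\varphi$ does not use $a$ on $F$, and it uses each other color at most twice there. We can therefore assign a *target color* other than $a$ to each free part so that, counting $F$, every color other than $a$ occurs exactly twice.

For $x\in U'$ write $x^\circ=x\setminus(F\cup c)$. Say that $y$ *matches* $x$ if every item of $x^\circ$ receives the target color of its part. Under a uniform coloring, the items of the free parts receive their target colors independently, each with probability $1/k$.

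We apply Janson's inequality (Appendix, A3) to the sets $x^\circ$. Here $\lambda=|U'|k^{-p}$. By (9),
$$\Delta=\sum_{x^\circ\cap\,\tilde x^\circ\ne\emptyset}k^{-2p+|x^\circ\cap\,\tilde x^\circ|}\le\lambda^2\sum_{j\ge1}\binom pj\Big(\frac{128k}{M}\Big)^j\le\frac{256\,hk}{M}\,\lambda^2 .$$
So the colorings that match no member of $U'$ have measure at most $\exp(-M/(512hk))<e^{-r^2}$. By (10), some $y\in W'$ matches some $x\in U'$. Under this $y$, the only monochromatic triple in $x$ is $c$.

Suppose $(x,y)\in T_i$. Since $y\notin D_i$, the set $F\cup K_i(x)$ contains a monochromatic triple, which must be $c$. As $c$ is disjoint from $F$, we get $c\subseteq K_i(x)$. Since $x$ is not bad, $K_i(x)=c$. Then $y\in Z_{i,c}$ with $c\ne c_i$, so $y$ is bad. This contradiction shows that $(x,y)$ is not covered. ∎

## 5. The lower bound and its scope

### 5.1. Proof of the Staircase Theorem

Suppose a $d$-cover tree has $S\le2^{r/4}$ leaves. Let $\ell(v)$ be the number of leaves in the subtree at a node $v$. Say that $v$ is *reached* if there is a spread frame $(U,W,F)$ of weight at least $(\ell(v)/S)^4$ such that all the excluded sets at $v$ are narrow on $U\times W$.

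The root is reached, with the frame $(X,Y,\emptyset)$. Choose a reached node $v$ with $\ell(v)$ as small as possible. Fix its frame, and put $\omega=(\ell(v)/S)^4\ge2^{-r}$.

Walk from $v$ to a leaf, always moving to a child with at least as many leaves as its sibling. Let $w_1,w_2,\dots$ be the siblings passed over, and let $T_i$ be the staircase on the edge to $w_i$. The excluded sets at the final leaf are those at $v$, together with the $T_i$. Put $\sigma_i=\ell(w_i)/\ell(v)$. Then $\sigma_i\le\frac12$ and $\sum_i\sigma_i\le1$.

Apply the Dichotomy Lemma to $T_1,T_2,\dots$ in turn, with $q_i=\sigma_i/4$. Whenever (b) holds, make the deletions and continue. Since $\sum_i2q_i\le\frac12$, at least half of $U$ and half of $W$ always remain. So the current frame has weight at least $\omega/2$. The lemma applies at every step, because
$$q_i\,\frac\omega2=\frac{\sigma_i\omega}{8}\ge\sigma_i^4\omega=\Big(\frac{\ell(w_i)}S\Big)^4\ge2^{-r}.$$

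Suppose (a) occurs at step $i$. On the new frame, the excluded sets at $v$ are still narrow, and so are $T_1,\dots,T_{i-1}$. The complement of $T_i$ misses $U'\times W'$, so it is narrow too. The displayed inequality gives the required weight. Thus $w_i$ is reached, contrary to the choice of $v$.

So (b) occurs at every step. We end with sets $U_1$ and $W_1$, containing at least half of $U$ and of $W$, on which all the excluded sets at the leaf are narrow. By the Covering Lemma no $d$ of them cover $U_1\times W_1$. This contradicts the definition of a $d$-cover tree. The Staircase Theorem and the Main Theorem are proved. ∎

### 5.2. Monotone circuits with very large gates

The proof used linearity only to obtain staircases, so it also applies to circuits. Let the *clique function* have one Boolean input for each of the $\tau$ triples. It takes the value 1 when some selection has all of its triples set to 1.

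**Corollary 2.** *Circuit Corollary: Let $r$ be sufficiently large. Suppose a circuit computes the clique function, and each of its gates is a nondecreasing real function of at most $(1-1/r)\tau-1$ arguments. Then it has more than $2^{r/4}-1$ gates.*

*Proof.* Let $H_x$ be the input consisting of the triples in $x$. Let $H^y$ consist of the triples that are not monochromatic under $y$. The function is 1 on $H_x$ and 0 on $H^y$.

For a gate or input $g$, the set $T_g=\{(x,y):g(H_x)>g(H^y)\}$ is a staircase. For the input $c$ it is $R_c$, and for the output it is $X\times Y$. By monotonicity, the staircase of a gate lies in the union of the staircases of its arguments.

Take the gates in topological order, and split off each $T_g$ as a leaf. This leaf is closed by the complement of $T_g$ and the staircases of the arguments of $g$. The last leaf is closed by the staircase of the output. We obtain a cover tree with one more leaf than there are gates, and Theorem 2 applies. ∎

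A single gate with $\tau$ arguments computes the function, so the allowed number of arguments is again asymptotically the largest possible.

### 5.3. How many constraints must be omitted

The Main Theorem omits a vanishing fraction of the constraints, but their number grows like a power of $N$. For variables with a small range, this growth is necessary.

**Theorem 3.** *Omission Theorem: Suppose $As=b$, $s\ge0$ has $m$ independent rows and no integer solution. Let $t<m$ and $3t+6\le N$. Suppose the linear constraints imply $s_j\le R$ for $j=1,\dots,t+2$, where $R$ is a positive integer. Then there is an $(N-t)$-tree with at most $2(R+1)^{t+2}+t+3$ leaves.*

*Proof.* First introduce the $t+2$ upper bounds as cuts. By Helly's theorem each of the resulting leaves needs at most $N-m+1\le N-t$ inequalities.

Put $f(s)=\sum_{j\le t+2}\gamma_js_j$, where the real numbers $\gamma_j$ are linearly independent over the rationals. Branch on $f$ so as to isolate each of its $(R+1)^{t+2}$ values on $\{0,\dots,R\}^{t+2}$.

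At a leaf where $f$ equals one of these values, two inequalities fix the integers $s_1,\dots,s_{t+2}$ at nonnegative values. The other $N-t-2$ nonnegativity constraints then close the leaf. Every remaining leaf is closed by at most two inequalities on $f$ and the $2t+4$ bounds on these variables. ∎

For $P(r,L)$ we can take $R=1$ and $t=\lceil2N/r\rceil=\Theta(r^{134})$. The smallest $(N-t)$-tree then has between $2^{\Omega(t^{1/134})}$ and $2^{O(t)}$ leaves. So for variables of small range, omitting a small *number* of constraints guarantees a short proof, while omitting a small *fraction* of them does not.

## 6. Challenges

### 6.1. A fixed number of rows

An infeasible problem with one row is settled by one corner polyhedron. If $s_1$ is basic, then every integer point of the corner has $s_1\le-1$. Our programs have about $N^{134/135}$ rows or more, and we have proved nothing for a fixed number of rows. Can two-row problems, with data written in binary, require superpolynomially many operations of the corner process?

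### 6.2. The exponent

We have not tried to optimize the exponent $1/135$. Is there a family with a lower bound of $2^{\Omega(N)}$ for $d=0.99N$? More generally, is the bound $2^{O(t)}$ of the Omission Theorem attained for fixed $R$?

### 6.3. Structured problems

Our programs were built so that almost every constraint is indispensable and cheap cuts cannot merge constraints. The result does not rule out fast convergence on structured classes of problems. It would be useful to identify classes in which successive corner polyhedra steadily reduce the number of constraints that matter.

## Appendix – Three standard results

**A1. Sunflower theorem** (Erdős and Rado [16]). Among more than $j!(\rho-1)^j$ distinct sets of size $j\ge1$, there are $\rho$ whose pairwise intersections are all the same.

**A2. Marginals of a large set.** Let $\Sigma$ be finite, and let $B\subseteq\Sigma^I$ have density at least $e^{-\kappa}$. Let $\mathcal F$ be a family of subsets of $I$ such that every coordinate lies in exactly a fraction $\theta$ of them. For $c\in\mathcal F$, let $\delta_c$ be the total variation distance between the uniform distribution on $\Sigma^c$ and the projection of a uniform member of $B$. Then the average of $2\delta_c^2$ over $\mathcal F$ is at most $\theta\kappa$.

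To see this, use Shearer's inequality [17]. It shows that the average entropy of the projections is at least $\theta\ln|B|\ge\theta(|I|\ln|\Sigma|-\kappa)$. The average of $|c|$ is $\theta|I|$. So the average relative entropy of the projections with respect to the uniform distribution is at most $\theta\kappa$. By Pinsker's inequality, each of these relative entropies is at least $2\delta_c^2$.

**A3. Janson's inequality** ([18], Theorem 2.14). Form a random subset of a finite set by including its elements independently. Let $B_1,B_2,\dots$ be finitely many nonempty subsets, and let $I_i$ indicate that $B_i$ lies in the random subset. Put $\lambda=\sum_i\mathbb E I_i$ and $\Delta=\sum\mathbb E(I_iI_j)$. The second sum runs over the ordered pairs with $B_i\cap B_j\ne\emptyset$, including those with $i=j$. Then the probability that every $I_i$ is zero is at most $\exp(-\lambda^2/(2\Delta))$.

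## References

[1] Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra and Its Applications **2**, 451–558 (1969)

[2] Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Mathematical Programming **3**, 23–85 and 359–389 (1972)

[3] Gomory, R.E., Johnson, E.L.: T-space and cutting planes. Mathematical Programming B **96**, 341–375 (2003)

[4] Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. Journal of Symbolic Logic **62**, 981–998 (1997)

[5] Dash, S.: On the complexity of cutting-plane proofs using split cuts. Operations Research Letters **38**, 109–114 (2010)

[6] Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)

[7] Sheshadri, K.: Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471 (2026)

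[8] Filmus, Y., Hrubeš, P., Lauria, M.: Semantic versus syntactic cutting planes. Proceedings of STACS (2016)

[9] Jukna, S.: Combinatorics of monotone computations. Combinatorica **19**, 65–85 (1999)

[10] Hrubeš, P., Pudlák, P.: A note on monotone real circuits. Information Processing Letters **131**, 15–19 (2018)

[11] Bradley, G.H.: Transformation of integer programs to knapsack problems. Discrete Mathematics **1**, 29–45 (1971)

[12] Haken, A.: The intractability of resolution. Theoretical Computer Science **39**, 297–308 (1985)

[13] Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR **281**, 798–801 (1985)

[14] Garg, A., Göös, M., Kamath, P., Sokolov, D.: Monotone circuit lower bounds from resolution. Proceedings of STOC (2018)

[15] Lovett, S., Meka, R., Mertz, I., Pitassi, T., Zhang, J.: Lifting with sunflowers. Proceedings of ITCS (2022)

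[16] Erdős, P., Rado, R.: Intersection theorems for systems of sets. Journal of the London Mathematical Society **35**, 85–90 (1960)

[17] Chung, F.R.K., Graham, R.L., Frankl, P., Shearer, J.B.: Some intersection theorems for ordered sets and graphs. Journal of Combinatorial Theory A **43**, 23–37 (1986)

[18] Janson, S., Łuczak, T., Ruciński, A.: Random Graphs. Wiley, New York (2000)
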